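# THE BLACK-BOX COST OF RARE-EVENT SIMULATION FOR LINEAR PROGRAMMING UNDER UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many linear programs must be solved to estimate the probability $p$ that a program with a random right hand side exceeds a cost threshold. The right hand side is a normal variance mixture whose reciprocal scale has a continuous log-concave distribution function $H$. Up to factors polynomial in the dimension and a given upper bound on $\log(1/p)$, the worst-case answer is
$$\Psi(p)=\sup_{u\ge r}\,(H(u)/p)^{(r/u)^2},\qquad H(r)=p.$$
Multilevel splitting attains this bound for every convex safe set, with no list of bases and no mixing assumption. No method that sees only optimal values and subgradients does better in the worst case. We obtain $\Psi(p)=p^{-1/4+o(1)}$ for the symmetric variance-gamma and normal inverse Gaussian distributions, and $\Psi(p)\uparrow e^{\nu/(2e)}$ at best possible constant for the $t$ distribution with $\nu$ degrees of freedom, in the sense that this value is both an upper bound and the limit as $p\to0$. For normal data, the exact exponent of $1/p$ is $\kappa/(2-\kappa)$, given that inflating the noise by $1/\kappa$ leaves the failure probability at most one half.

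## 1 INTRODUCTION

The losses of a financial or distribution network are often modeled as the optimal value of a linear program with random data. Risk assessment then calls for a small tail probability $p$ of that value. Naive Monte Carlo solves about $1/p$ programs, however large they are. Variance reduction can remove most of this dependence on $p$, but its guarantees usually concern one fixed program and deteriorate as the program grows.

In this paper, we ask how much of the factor $1/p$ can be removed at a price polynomial in the size of the problem. Our starting point is Ahn and Zheng (2021), who obtain a logarithmically efficient estimator for normal right hand sides by sampling separately for each basis in a partition of the sample space. There may be exponentially many such bases, and they leave large programs open. They also propose an extension to normal mixtures, naming the $t$, variance-gamma, and normal inverse Gaussian distributions. We treat the symmetric members of these families and the normal case, without identifying any basis.

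Most related importance sampling and conditioning schemes need a description of the rare event. Ahn and Kim (2018) and Owen et al. (2019) work with a list of half-spaces, and Bai et al. (2022) find dominating points by integer programming. Blanchet et al. (2019) and Song and Fellouris (2025) exploit the structure of particular models. The sampler of Deo and Murthy (2021) needs only a black box, and its efficiency is asymptotic in the threshold for a fixed model.

Our algorithm comes from the literature on splitting, or subset simulation (Au and Beck 2001). We use the Gaussian moves of Cérou et al. (2012), and the levels correspond to inflating the noise, as in Bucher (2009). The obstacle to an analysis is that the rare event can have exponentially many modes, between which the particles hardly move. Existing multimodal bounds assume a decomposition into rapidly mixing pieces and depend on their weights (Schweizer 2012; Paulin et al. 2019; Mathews and Schmidler 2022; Lee and Santana-Gijzen 2024). We need no such decomposition.

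The main contribution is a pair of matching bounds, which to our knowledge are new. For mixtures whose reciprocal scale has a continuous log-concave distribution function, Theorems 2 and 3 identify $\Psi(p)$ as the worst-case black-box cost, up to polynomial factors. This quantity involves no geometric parameter of the program. Theorems 1 and 3 give the corresponding result for normal data in terms of one dilation parameter. The upper bounds rest on a local form of the Ehrhard–Borell inequality, which shows that every part of the rare event must lose mass at a definite rate as the level rises. Under the randomized exponential time hypothesis, Theorem 4 shows that for normal and exponential-tailed data a power of $1/p$ remains necessary when the program is given in full.

Throughout, $\gamma$ is the standard Gaussian measure on $\mathbb R^d$, $\Phi$ is the standard normal distribution function, and $\overline\Phi=1-\Phi$. We write $|\cdot|$ for the Euclidean norm and $x_+=\max\{x,0\}$. Balls are closed and centered at the origin. The letter $C$ denotes an absolute constant that may change between occurrences.

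Section 2 formulates the problem. Section 3 presents the estimators and the lower bounds, and Section 4 evaluates them for specific distributions. Section 5 concludes, and the appendix contains the proofs.

## 2 PROBLEM FORMULATION

### 2.1 The Main Problem

Consider a dual feasible linear program with optimal value
$$h(\mathbf b)=\min\{\mathbf c^\top\mathbf x:\ \mathbf A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\},\tag{1}$$
where $h(\mathbf b)=\infty$ if it is infeasible. Let $\mathbf b=\boldsymbol\mu+\sqrt W\,\boldsymbol\Gamma\mathbf Z$, where $\boldsymbol\Gamma$ is any matrix with $d$ columns, $\mathbf Z\sim\gamma$, and $W>0$ is independent of $\mathbf Z$. Our target is
$$p=\mathsf P(h(\mathbf b)>v)=\mathsf P(\sqrt W\mathbf Z\notin K),\qquad K=\{\mathbf z:\ h(\boldsymbol\mu+\boldsymbol\Gamma\mathbf z)\le v\}.$$
Thus infeasibility counts as failure. The *safe set* $K$ is closed and convex, and our upper bounds use nothing else about it. We assume $0<p<1/2$. Then the origin is interior to $K$, and the dilates $tK$ increase with $t$. Deciding whether $\mathbf z\in tK$ takes one solution of (1).

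The normal case is $W=1$. For mixtures, we impose the following condition.

**Assumption 1** The function $H(t)=\mathsf P(W^{-1/2}\le t)$ is continuous, and $\log H$ is concave where $H>0$.

Under this assumption, $H$ is strictly increasing where $0<H<1$. We define
$$\Psi(p)=\sup_{u\ge r}\left(\frac{H(u)}{p}\right)^{(r/u)^2},\qquad r=H^{-1}(p).\tag{2}$$
Note that $1\le\Psi(p)\le1/p$, and that $\Psi$ is unchanged when $W$ is rescaled.

### 2.2 Theoretical Motivation from Gaussian Convexity

A heuristic explains (2). In high dimension, the ball of radius $r\sqrt d$ has failure probability about $H(r)=p$. A half-space at distance $\sigma$ has probability about $\max_uH(u)e^{-\sigma^2u^2/2}$. When these two probabilities agree, the half-space cuts off a fraction of about $e^{-\sigma^2r^2/2}=1/\Psi(p)$ of the ball's surface. It therefore affects the answer but takes about $\Psi(p)$ trials to find. We shall show that no convex set is substantially harder.

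We use the following classical facts. For nonempty Borel sets $S_0,S_1$ and $0<\varepsilon<1$, the Ehrhard–Borell inequality (Ehrhard 1983; Borell 2003) states that
$$\Phi^{-1}\gamma\big((1-\varepsilon)S_0+\varepsilon S_1\big)\ge(1-\varepsilon)\Phi^{-1}\gamma(S_0)+\varepsilon\Phi^{-1}\gamma(S_1).\tag{3}$$
The Gaussian isoperimetric inequality (Borell 1975) states that adding a ball of radius $x$ to a set increases $\Phi^{-1}\gamma$ by at least $x$. Gaussian concentration gives $\mathsf P(f(\mathbf Z)>\mathsf Ef(\mathbf Z)+x)\le e^{-x^2/2}$ for $1$-Lipschitz $f$ and $x\ge0$. By separation, a closed convex set of measure at least $\Phi(x)$ contains the ball of radius $x\ge0$. Finally, for $x\ge0$ and all $a$,
$$\frac{e^{-x^2/2}}{\sqrt{2\pi}(1+x)}\le\overline\Phi(x)\le e^{-x^2/2},\qquad \overline\Phi(a+x)\le e^{-ax}\,\overline\Phi(a).\tag{4}$$
In particular,
$$\overline\Phi(x)\ge \frac{e^{-x^2/2}}{5\sqrt\ell}\qquad\text{if }\ell\ge3\text{ and }0\le x\le\sqrt{2\ell}.\tag{5}$$

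## 3 EFFICIENT MULTILEVEL SPLITTING

### 3.1 Splitting for the Gaussian Measure

Fix an integer $\ell\ge\max\{d,3\}$, and set
$$s=\frac1{50\sqrt\ell},\qquad n=4000\,\ell^2,\qquad T=3200\,\ell n^2.$$
For $k=1,\dots,n$, let $E_k$ be the complement of $(k/n)K$. Let $\Pi(\mathbf z,\cdot)$ be the law of $\sqrt{1-s^2}\,\mathbf z+s\mathbf Z$. The kernel $P_k$ on $E_k$ draws a proposal from $\Pi$ and accepts it exactly when it lies in $E_k$. This kernel is reversible for the restriction of $\gamma$ to $E_k$.

**Algorithm 1** Splitting Along the Dilates of $K$

1. Draw $n$ independent particles from $\gamma$. Set $\hat p=1$ and $k=1$.
2. Multiply $\hat p$ by the fraction of particles in $E_k$. If $\hat p=0$ or $k=n$, return $\hat p$.
3. Draw $n$ particles uniformly, with replacement, from those in $E_k$.
4. Move each independently by $P_k$ for a number of steps that is geometric on $\{0,1,\dots\}$ with mean $T$.
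5. Increase $k$ by one and go to step 2.

A run uses $O(\ell^9)$ membership tests in expectation. The kernels need not mix in this time: if $K$ is a wide slab, the last sets $E_k$ have two distant components.

Let $B$ be the ball of radius $5\sqrt\ell$, so that $\gamma(B^c)\le e^{-8\ell}$. Borel sets $S\subset E_k$ and $S'\subset E_{k+1}\cap B$ form a *local pair* at level $k$ if $S$ contains every point of $E_k$ within distance $s/2$ of $S'$. We call $\theta\in[1/2,1]$ a *contraction factor* at level $k$ if $\gamma(S')\le\theta\gamma(S)$ for all such pairs. Since $S'\subset S$, the value $1$ always qualifies.

**Proposition 1** Let $K$ be closed and convex with the origin in its interior. Then $\mathsf E\hat p=\gamma(K^c)$. If $\theta_k$ is a contraction factor at level $k$ for $1\le k<n$, then
$$\mathsf E\hat p^2\le C\Big(\gamma(K^c)\prod_{k=1}^{n-1}\theta_k+e^{-2\ell}\Big).$$

The next lemma supplies contraction factors. It uses the measure of a whole dilate of $K$ to control an arbitrary part of $E_k$.

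**Lemma 1** Let $t=k/n$, and let $(S,S')$ be a local pair at level $k$ with $\gamma(S)=\overline\Phi(a)$ and $0\le a<\infty$.

(i) If $K$ contains the ball of radius $\sigma\le2\sqrt\ell$, then $\gamma(S')\le e^{-a\sigma/n}\gamma(S)$.

(ii) If $u\ge t+1/(2\ell)$ and $\gamma(uK\cap B)\ge\Phi(a')$ with $a'\ge a$, then
$$\gamma(S')\le\exp\Big(-\frac{a(a'-a)}{n(u-t)}\Big)\gamma(S).$$

For normal data, suppose that for some $\kappa\in(0,1)$,
$$\gamma(\kappa K)\ge1/2,\qquad\text{and put}\quad\alpha=\frac{\kappa}{2-\kappa}.\tag{6}$$
In words, the system survives at least half of the time when its noise is multiplied by $1/\kappa$.

**Theorem 1** Let $W=1$, $p\le1/16$, and $\ell\ge\max\{d,\log(1/p)\}$. Under (6), Algorithm 1 is unbiased and
$$\mathsf E\hat p^2/p^2\le C\sqrt{\log(1/p)}\;p^{-\alpha}.$$

The algorithm does not use the value of $\kappa$.

### 3.2 The Aggregate Estimator for Mixtures

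Conditioning on $W$ gives $p=\int\gamma((tK)^c)\,\mathrm dH(t)$. We sample $t$ so that all orders of magnitude of $H(t)$ down to $e^{-\ell}$ receive equal effort.

**Algorithm 2** Aggregate Splitting

1. Draw $U\in(0,1)$ from the density $\pi(u)=1/\big((\ell+1)\max\{u,e^{-\ell}\}\big)$, and set $t=H^{-1}(U)$.
2. Run Algorithm 1 on the set $tK$, obtaining $\hat p_t$.
3. Return $Z^*=\hat p_t/\pi(U)$.

**Theorem 2** Suppose that Assumption 1 holds, $K$ is closed and convex, $0<p<1/2$, and $\ell\ge\max\{d,3,\log(1/p)\}$. Then $Z^*$ is unbiased and
$$\mathsf E(Z^*)^2/p^2\le C\ell^2\,\Psi(p).$$

By Chebyshev's inequality, averaging independent copies gives relative error $\varepsilon\in(0,1)$ with probability $2/3$ after $O(\ell^{11}\Psi(p)/\varepsilon^2)$ expected solutions of (1). The implied constant does not depend on the program, the threshold, or the mixing law.

### 3.3 Lower Bounds

Our estimators learn only whether a scenario fails. For the lower bound we allow a stronger *dual oracle*. Given any $\mathbf z$, it returns $f(\mathbf z)=h(\boldsymbol\mu+\boldsymbol\Gamma\mathbf z)$ and a subgradient of $f$ at $\mathbf z$, as an optimal dual solution would provide. It does not reveal $\mathbf A$ or a primal solution. An algorithm *solves* a class of instances if, on each of them and with any valid oracle, it estimates $p$ within a factor of two with probability at least $2/3$.

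**Theorem 3** There is an absolute constant $C$ such that the following holds for $p_0\le1/C$ and $\ell_0=\lceil\log(1/p_0)\rceil$.

(a) Under Assumption 1, there is a class of programs with $p\in[p_0,18p_0]$ whose solution takes at least $\Psi(p_0)/(C\sqrt{\ell_0})$ oracle calls in the worst case.

(b) If $W=1$ and $p_0^{-\alpha}\ge C\ell_0$, there is a class of programs satisfying (6), with $p\in[p_0/C,2p_0]$, whose solution takes at least $p_0^{-\alpha}/(C\sqrt{\ell_0})$ oracle calls in the worst case.

In both classes, $d$ and the dimensions of $\mathbf A$ are polynomial in $\ell_0$.

Inequality (12) below gives $\Psi(p)\le\sqrt{18}\,\Psi(p_0)$ on the class in (a). Thus Theorems 1 and 2 are optimal up to polynomial factors. When the last condition in (b) fails, Theorem 1 already gives polynomial cost.

One may hope to do better by reading the program. The *randomized exponential time hypothesis* (see Impagliazzo and Paturi 2001) states that, for some $c_0>0$, no bounded-error algorithm decides 3SAT with $N$ variables in time $O(e^{c_0N})$.

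**Theorem 4** Assume this hypothesis, and give the algorithm rational $(\mathbf A,\mathbf c,\boldsymbol\mu,\boldsymbol\Gamma,v)$ of total length $I$.

(a) If $-t^2\log H(t)$ has a positive finite limit as $t\downarrow0$, there is $c>0$ such that no algorithm solves all instances in time $p^{-c}\operatorname{poly}(I)$.

(b) If $W=1$, there is an absolute $c>0$ such that, for each $\kappa\in(0,1)$, no algorithm solves the instances satisfying (6) in time $p^{-c\kappa}\operatorname{poly}(I)$.

## 4 EXAMPLES

A symmetric generalized hyperbolic vector has a mixing variable with density proportional to $w^{\lambda-1}e^{-(\chi/w+\omega w)/2}$ (McNeil et al. 2015). The variable $\log W^{-1/2}$ then has a log-concave density, and hence a log-concave distribution function $G$. Since $\log H(t)=\log G(\log t)$ is a nondecreasing concave function of a concave function, Assumption 1 holds for the entire family.

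*Exponential tails.* Suppose $\omega>0$, as for the variance-gamma, hyperbolic, and normal inverse Gaussian distributions. Then $-\log H(t)\sim\omega/(2t^2)$ as $t\downarrow0$. With $x=(r/u)^2$,
$$\frac{\log\Psi(p)}{\log(1/p)}=\sup_{0<x\le1}x\Big(1-\frac{\log H(r/\sqrt x)}{\log H(r)}\Big)\longrightarrow\max_{0<x\le1}x(1-x)=\frac14\quad\text{as }p\to0.$$
Indeed, convergence is uniform for $x\ge\delta>0$, and smaller $x$ contribute at most $\delta$.

*Student's $t$ distribution.* Here $1/W=\chi^2_\nu/\nu$, and $H$ has density proportional to $t^{\nu-1}e^{-\nu t^2/2}$. Therefore
$$(u/r)^\nu e^{-\nu u^2/2}\le H(u)/H(r)\le(u/r)^\nu\qquad(u\ge r).$$
The function $x^{-2}\log x$ is maximized at $x=\sqrt e$, so
$$e^{\nu/(2e)-\nu r^2/2}\le\Psi(p)\le e^{\nu/(2e)}\approx1.202^{\,\nu}.$$
The two sides agree within a constant once $p\le\mathsf P(\chi_\nu^2\le1)$. This factor matters when $\nu$ is large compared with $\log\ell$. By contrast, integrating out $W$ given $\mathbf Z$ leaves a relative second moment of order $2^\nu$ even for a single distant half-space.

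*A fixed program with normal data.* Suppose that the dual feasible region $Y$ is bounded, so that $h(\mathbf b)=\max_{\mathbf y\in Y}\mathbf y^\top\mathbf b$. Let $\sigma_*=\max_{\mathbf y\in Y}|\boldsymbol\Gamma^\top\mathbf y|>0$, and let $w>0$ be at least a median of $h(\boldsymbol\Gamma\mathbf Z)$. For large $v$, sublinearity of $h$ gives (6) with $\kappa=w/(v-h(\boldsymbol\mu))$. The half-space of a maximizer in $\sigma_*$ gives $\log(1/p)\le v^2/(2\sigma_*^2)+O(v)$. With $\ell$ a sufficiently large multiple of $v^2$, Theorem 1 yields
$$\mathsf E\hat p^2/p^2=O\big(v\,e^{wv/(4\sigma_*^2)}\big).$$
Since $\alpha\to0$, the estimator is logarithmically efficient, at a cost per replication polynomial in $d$ and $v$.

Table 1: Worst-case number of oracle calls, up to factors polynomial in $\ell$.

| Right hand side | Naive Monte Carlo | Optimal |
|---|---|---|
| Normal, under (6) | $p^{-1}$ | $p^{-\kappa/(2-\kappa)}$ |
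| Symmetric generalized hyperbolic, fixed law with $\omega>0$ | $p^{-1}$ | $p^{-1/4+o(1)}$ |
| Student's $t$, with $p\le\mathsf P(\chi^2_\nu\le1)$ | $p^{-1}$ | $e^{\nu/(2e)}$ |

## 5 CONCLUDING REMARKS

These are complexity results. The polynomial factors are far too large to serve as practical parameter choices, and we report no numerical experiments. Two further questions remain. First, Theorem 4 does not determine the best exponent for explicitly given programs. Second, our argument does not cover skewed mean–variance mixtures, whose conditional safe sets need not be dilates of one set.

## A PROOFS OF THEORETICAL RESULTS

*Proof of Lemma 1.* A point of $S^c$ either lies in $tK$ or is at distance more than $s/2$ from $S'$.

(i) Add the ball of radius $\sigma/n\le s/2$ to $S^c$. Points of the first kind remain in $(t+1/n)K$, and points of the second kind do not reach $S'$. The enlarged set therefore misses $S'$. Isoperimetry gives $\gamma(S')\le\overline\Phi(a+\sigma/n)$, and (4) applies.

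(ii) Let $\varepsilon=1/(n(u-t))\le2\ell/n$. We claim that $(1-\varepsilon)S^c+\varepsilon(uK\cap B)$ misses $S'$. Suppose that $\mathbf z=(1-\varepsilon)\mathbf x+\varepsilon\mathbf y\in S'$, with $\mathbf x\in S^c$ and $\mathbf y\in uK\cap B$. If $\mathbf x\in tK$, convexity gives $\mathbf z\in(t+1/n)K$, a contradiction. Otherwise, since $\mathbf y,\mathbf z\in B$,
$$|\mathbf x-\mathbf z|=\frac{\varepsilon|\mathbf z-\mathbf y|}{1-\varepsilon}\le20\sqrt\ell\,\varepsilon\le\frac s2,$$
which is again a contradiction. Now (3) gives $\gamma(S')\le\overline\Phi(a+\varepsilon(a'-a))$, and (4) applies. □

*Proof of Proposition 1.* The kernel of step 4 is $R_k=(\mathrm{Id}+T(\mathrm{Id}-P_k))^{-1}$. Put $g=\mathbf 1_{E_{k+1}}$ and $G_k=R_kg$. Thus $G_k(\mathbf z)$ is the probability that a particle starting at $\mathbf z\in E_k$ survives the next test. Let $\tau=e^{-8\ell}$ and $\delta=1/n$. We first show that
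$$\gamma\{\mathbf z\in E_k:\ G_k(\mathbf z)>\theta_k+2\delta\}\le3n\tau.\tag{7}$$

*Step 1: an inequality for sets.* This step adapts the overlap argument of Lovász and Simonovits (1993). For $\mathbf z\in E_k\cap B$, choose a unit vector $\mathbf e$ with $\mathbf e^\top\mathbf x<\mathbf e^\top\mathbf z$ for all $\mathbf x\in(k/n)K$. A proposal is accepted whenever its $\mathbf e$-coordinate is at least that of $\mathbf z$. Since $1-\sqrt{1-s^2}\le s^2$,
$$\Pi(\mathbf z,E_k)\ge\overline\Phi(s|\mathbf z|)\ge\overline\Phi(0.1)>0.45.$$
Also, if $|\mathbf x-\mathbf z|\le s/2$, the total variation distance between $\Pi(\mathbf x,\cdot)$ and $\Pi(\mathbf z,\cdot)$ is at most $1/(2\sqrt{2\pi})<0.2$.

For a Borel set $M\subset E_k$, define
$$S'=\{\mathbf z\in M\cap E_{k+1}\cap B:\ \Pi(\mathbf z,E_k\setminus M)\le0.1\},\qquad S=M\cup\{\mathbf x\in E_k\setminus M:\ \Pi(\mathbf x,M)\ge0.1\}.$$
If $\mathbf z\in S'$, then $\Pi(\mathbf z,M)\ge0.35$, so $\Pi(\mathbf x,M)\ge0.15$ whenever $|\mathbf x-\mathbf z|\le s/2$. Hence $(S,S')$ is a local pair.

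Let $Q(\mathrm d\mathbf x,\mathrm d\mathbf y)=\gamma(\mathrm d\mathbf x)P_k(\mathbf x,\mathrm d\mathbf y)$, a symmetric measure on $E_k^2$, and let $Q_M=Q(M\times(E_k\setminus M))$. Markov's inequality gives $\gamma(S)\le\gamma(M)+10Q_M$ and $\gamma(M\cap E_{k+1})\le\gamma(S')+10Q_M+\tau$. Thus
$$\gamma(M\cap E_{k+1})\le\theta_k\gamma(M)+20Q_M+\tau.$$
For Borel $F:E_k\to[0,1]$, write $\Delta F=F(\mathbf x)-F(\mathbf y)$. Integrating the last inequality over the superlevel sets of $F$ yields
$$\int gF\,\mathrm d\gamma\le\theta_k\int F\,\mathrm d\gamma+10\int|\Delta F|\,\mathrm dQ+\tau,\tag{8}$$
where the $\gamma$-integrals are over $E_k$.

*Step 2: proof of (7).* Write $G=G_k$, put $q=8\ell n$, and take
$$F=\min\{1,\ e^{q(G-\theta_k-2\delta)}\}.$$
Then $\Delta G\,\Delta F\ge0$ and $|\Delta\log F|\le q|\Delta G|$. Considering separately whether $q|\Delta G|\le\delta/20$, we obtain
$$|\Delta F|\le\frac\delta{20}\big(F(\mathbf x)+F(\mathbf y)\big)+\frac{20q}\delta\,\Delta G\,\Delta F.$$
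On the other hand, $g-G=T(\mathrm{Id}-P_k)G$, so reversibility gives
$$\int(g-G)F\,\mathrm d\gamma=\frac T2\int\Delta G\,\Delta F\,\mathrm dQ.$$
Substitute both relations in (8). Because $T/2=200q/\delta$, the terms containing $\Delta G\,\Delta F$ cancel, leaving
$$\int(G-\theta_k-\delta)F\,\mathrm d\gamma\le\tau.$$
The integrand is at least $\delta$ where $G>\theta_k+2\delta$. It is at least $-2e^{-q\delta}=-2\tau$ everywhere, since it is negative only where $F\le e^{-q\delta}$. This proves (7).

*Step 3: the particles.* Let $\hat p^{(k)}$ be the estimate after the $k$th test, and let $\eta_k$ be the empirical law of the survivors. After extinction, all products containing $\hat p^{(k)}$ are zero. Given the past, the next $n$ particles are independent with law $\eta_kR_k$. Since $R_k$ preserves $\gamma$ on $E_k$, induction gives, for bounded $\varphi$,
$$\mathsf E[\hat p^{(k)}\eta_k(\varphi)]=\int_{E_k}\varphi\,\mathrm d\gamma.\tag{9}$$
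In particular, $\hat p$ is unbiased.

Define $f_n=1$, $f_k=R_k(\mathbf 1_{E_{k+1}}f_{k+1})$, and $V_k=\hat p^{(k)}\eta_k(f_k)\in[0,1]$. Put $x_k=\mathsf E[\hat p^{(k)}V_k]$. Then $x_1\le\mathsf EV_1=\gamma(K^c)$ and $x_n=\mathsf E\hat p^2$. The product $\hat p^{(k+1)}V_{k+1}$ is a double sum over particles. Separating its diagonal and off-diagonal terms gives
$$\mathsf E[\hat p^{(k+1)}V_{k+1}\mid\text{past}]=\hat p^{(k)}V_k\big(\delta+(1-\delta)\eta_k(G_k)\big).$$
Apply (9) to the indicator of the set in (7), and use $V_k\le1$. We obtain
$$x_{k+1}\le(\theta_k+3/n)x_k+3n\tau.$$
Since $1/2\le\theta_k\le1$, iteration gives $x_n\le e^6\gamma(K^c)\prod_k\theta_k+3e^3n^2\tau$. Finally, $n^2\tau\le Ce^{-2\ell}$. □

*Proof of Theorem 1.* Define $\beta$ by $\overline\Phi(\beta)=2p$, so that $1\le\beta\le\sqrt{2\ell}$. Then $\gamma(K\cap B)\ge\Phi(\beta)$, and $K$ contains the ball of radius $\beta$. Let
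$$c(t)=\min\Big\{t,\ \frac{(t-\kappa)_+}{(1-\kappa)^2}\Big\}.$$
We claim that $e^{-\beta^2c(t)/n}$ is a contraction factor whenever $t=k/n\le1-1/\ell$. This is trivial for $t\le\kappa$. For $t>\kappa$, consider a local pair with $\gamma(S)=\overline\Phi(a)>0$. Applying (3) to $\kappa K$ and $K$ gives
$$a\ge\Phi^{-1}\gamma(tK)\ge a_0:=\beta(t-\kappa)/(1-\kappa).$$
If $a\ge\beta t$, use Lemma 1(i). Otherwise use Lemma 1(ii) with $u=1$ and $a'=\beta$. The concave function $a(\beta-a)/(1-t)$ equals $\beta^2(t-\kappa)/(1-\kappa)^2$ at $a_0$ and $\beta^2t$ at $\beta t$. It is therefore at least $\beta^2c(t)$ between them, which proves the claim.

The function $c$ is nondecreasing, and its two branches cross at $t=1/(2-\kappa)$. Hence
$$\int_0^1c(t)\,\mathrm dt=\frac{(1-\kappa)^2}{2(2-\kappa)^2}+\frac12-\frac1{2(2-\kappa)^2}=\frac{1-\alpha}2.$$
Taking $\theta_k=1$ at the remaining levels and using (4), we get
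$$\prod_k\theta_k\le e^{\beta^2/\ell-(1-\alpha)\beta^2/2}\le C\beta p^{1-\alpha}.$$
Proposition 1 completes the proof, since $e^{-2\ell}\le p^2$ and $\beta^2\le2\log(1/p)$. □

*Proof of Theorem 2.* Write $p(t)=\gamma((tK)^c)$. Unbiasedness follows from $p=\int p(t)\,\mathrm dH(t)$. As $p(t)$ is nonincreasing, we also have $p(u)\le p/H(u)$ whenever $H(u)>0$. Put $p'=10\sqrt\ell\,p$. If $H(u)\ge p'$, then (5) and $e^{-8\ell}\le p$ imply
$$\gamma(uK\cap B)\ge1-\frac{2p}{H(u)}\ge\Phi\big(\sqrt{2\psi(u)}\big),\qquad\psi(u):=\log\frac{H(u)}{p'}\le\ell.\tag{10}$$

*Step 1: one value of the mixing variable.* We show that if $H(t_0)>p'$, then
$$\mathsf E\hat p_{t_0}^2\le C\Big(p(t_0)\frac{p'\,\Psi(p')}{H(t_0)}+p^2\Big).\tag{11}$$
Replacing $K$ by $t_0K$ and $H(\cdot)$ by $H(t_0\,\cdot)$, we may take $t_0=1$. Let $r'=H^{-1}(p')<1$. Let $u_*>r'$ maximize $\psi(u)/u^2$, and put $\sigma^2=2\psi(u_*)/u_*^2$. Then
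$$\Psi(p')=e^{\sigma^2r'^2/2},\qquad e^{-\sigma^2/2}\le p'/H(1),\qquad\sigma u_*\le\sqrt{2\ell}.$$
By (10), $\gamma(u_*K)\ge\Phi(\sigma u_*)$, so $K$ contains the ball of radius $\sigma$. Since $tK=u_*K+(t-u_*)K$, isoperimetry gives $\gamma(tK)\ge\Phi(\sigma t)$ for $t\ge u_*$.

If $\sigma>2\sqrt\ell$, then $u_*<1$ and $\mathsf E\hat p_1^2\le p(1)\le\overline\Phi(\sigma)\le e^{-2\ell}$, which proves (11). Assume therefore that $\sigma\le2\sqrt\ell$.

We claim that $e^{-\sigma^2t/n}$ is a contraction factor whenever $t=k/n\ge r'+1/\ell$ and $t\notin(u_*-1/\ell,u_*)$. Consider a local pair with $\gamma(S)=\overline\Phi(a)>0$. If $a\ge\sigma t$, Lemma 1(i) proves the claim, and this case includes all $t\ge u_*$. Otherwise $r'+1/\ell\le t\le u_*-1/\ell$, and we write $a=\lambda\sigma t$ with $\lambda<1$.

Concavity of $\psi$, together with $\psi(r')=0$, gives
$$\sqrt{2\psi(u)}\ge\sigma u_*\sqrt{\frac{u-r'}{u_*-r'}}\qquad(r'\le u\le u_*).$$
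By (10), $a\ge\sqrt{2\psi(t)}$. Hence $\lambda>0$ and $\lambda^2\ge(t-r')/(u_*-r')$. Choose $u=t+\lambda^2(u_*-t)$. Then
$$u-t\ge\frac{(t-r')(u_*-t)}{u_*-r'}\ge\frac1{2\ell},\qquad u-r'\ge\lambda^2(u_*-r').$$
Consequently, (10) allows us to apply Lemma 1(ii) with $a'=\lambda\sigma u_*\ge a$. The claim follows from
$$\frac{a(a'-a)}{u-t}=\frac{\lambda\sigma t\cdot\lambda\sigma(u_*-t)}{\lambda^2(u_*-t)}=\sigma^2t.$$

Take $\theta_k=1$ at all other levels. The omitted levels above $r'$ lie in two intervals of length $1/\ell$, so
$$-\sum_k\log\theta_k\ge\sigma^2\Big(\frac{1-r'^2}2-\frac2\ell-\frac4n\Big)\ge\frac{\sigma^2(1-r'^2)}2-9.$$
Thus $\prod_k\theta_k\le e^9\,\Psi(p')\,p'/H(1)$, and Proposition 1 gives (11).

*Step 2: stability of $\Psi$.* For any $p<p'<1$, we have
$$\Psi(p')\le\sqrt{p'/p}\;\Psi(p).\tag{12}$$
To see this, let $r=H^{-1}(p)$, $r'=H^{-1}(p')$, and $\psi=\log(H/p')$. For $u\ge r'$, concavity gives $\psi(u)\le\frac{u-r'}{r'-r}\log(p'/p)$. Hence
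$$\frac{r'^2\psi(u)}{u^2}\le\log\Psi(p)+\frac{(r'^2-r^2)\psi(u)}{u^2}\le\log\Psi(p)+\frac{2r'(u-r')}{u^2}\log\frac{p'}p.$$
The coefficient of the last logarithm is at most $1/2$, which proves (12).

*Step 3: aggregation.* We have
$$\mathsf E(Z^*)^2=(\ell+1)\int\max\{H(t),e^{-\ell}\}\,\mathsf E\hat p_t^2\,\mathrm dH(t).$$
Where $H(t)\le p'$, the integrand is at most $p'p(t)$, because $\hat p_t\le1$ and $e^{-\ell}\le p$. Elsewhere we use (11). Setting $\Psi(p')=1$ if $p'\ge1$, we conclude from (12) that
$$\mathsf E(Z^*)^2\le C\ell\big(p'\Psi(p')\,p+p^2\big)\le C\ell^2\Psi(p)p^2.\qquad\square$$

*Proof of Theorem 3.* We hide a direction behind an approximate ball, a standard device in oracle lower bounds for convex bodies (see Brieden et al. 2001).

Let $\eta=1/(4\ell_0^2)$ and $D=576\ell_0^5$, and write $\mathbf z=(z_0,\mathbf z')\in\mathbb R\times\mathbb R^D$. Ben-Tal and Nemirovski (2001) construct a polytope between the unit ball and its $(1+\eta/3)$-dilate that is a projection of a polyhedron of size $O(D\log(1/\eta))$. Let $N$ be its support function divided by $\sqrt D$. Then
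$$N(\mathbf z')\ge|\mathbf z'|/\sqrt D,\qquad\mathsf P(N(\mathbf Z')>1+\eta)\le e^{-2\ell_0}\le p_0^2,$$
the second bound following from Gaussian concentration.

In each part we choose $a\ge0$, $w,\rho>0$, and a convex function $f_0\ge az_0+wN(\mathbf z')$. For $\mathbf e\in\{\pm D^{-1/2}\}^D$, we put
$$f_{\mathbf e}(\mathbf z)=\max\{f_0(\mathbf z),\ az_0+\rho\,\mathbf e^\top\mathbf z'\}.$$
All these functions will be support functions of projections of polyhedra of polynomial size. By duality, they are value functions of programs (1) with right hand side $(\mathbf z,\mathbf 0)$. Denote their failure probabilities by $p[f]$.

For fixed $\mathbf z$ and uniform $\mathbf e$, Hoeffding's inequality bounds the probability that $f_{\mathbf e}(\mathbf z)>f_0(\mathbf z)$ by $e^{-w^2/(2\rho^2)}$. Wherever the values agree, a subgradient of $f_0$ is a subgradient of $f_{\mathbf e}$, so the two oracles may give the same answer. Couple the random bits of an algorithm that makes at most $m$ calls. Its runs on $f_0$ and $f_{\mathbf e}$ then differ with probability at most $me^{-w^2/(2\rho^2)}$. If $p[f_{\mathbf e}]>4p[f_0]$ for all $\mathbf e$, no answer is correct for both, and therefore
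$$m\ge\tfrac13e^{w^2/(2\rho^2)}.\tag{13}$$

(a) Choose $\sigma_0,\sigma_1>0$ with $\mathsf P(\sqrt WZ_0>\sigma_0)=p_0$ and $\mathsf P(\sqrt WZ_0>\sigma_1)=15p_0$. Put $r=H^{-1}(p_0)$, and take
$$v=1,\quad a=0,\quad w=\frac r{1+\eta},\quad\rho=\frac1{\sigma_1},\quad f_0=\max\{z_0/\sigma_0,\ wN(\mathbf z')\}.$$
Since $\mathsf P(\sqrt W\,wN(\mathbf Z')>1)\le H(r)+p_0^2$, we have $p[f_0]\in[p_0,3p_0]$ and $p[f_{\mathbf e}]\in[15p_0,18p_0]$.

For every $u\ge r$, we have $H(u)\overline\Phi(\sigma_1u)\le15p_0$. This gives
$$\sigma_1^2u^2/2\ge\log(H(u)/p_0)-\log(75\sqrt{\ell_0}),$$
by (5) if $\sigma_1u\le\sqrt{2\ell_0}$, and trivially otherwise. Multiplying by $(r/u)^2\le1$ and taking the supremum yields
$$\sigma_1^2r^2/2\ge\log\Psi(p_0)-\log(75\sqrt{\ell_0}).$$
The right hand side is at most $\ell_0$, so replacing $r$ by $w$ lowers this bound by at most $1$. Now (13) proves (a).

(b) Let $\overline\Phi(\beta)=p_0$, so that $\beta^2\le2\ell_0$ and $\eta\le\beta^{-4}$. Put $\kappa'=\min\{\kappa,1-\beta^{-2}\}$, and take
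$$v=\beta,\quad a=1-\kappa',\quad\rho^2=1-a^2,\quad w=\kappa'\beta-4a/\beta,\quad f_0=az_0+wN(\mathbf z').$$
By (4), $e^{\alpha\beta^2/2}\ge p_0^{-\alpha}/(C\sqrt{\ell_0})$. If the constant in the hypothesis is large enough, this gives $\kappa'\beta^2>4$, so $w>0$. Moreover,
$$\frac{w^2}{2\rho^2}\ge\frac{\kappa'\beta^2}{2(2-\kappa')}-4\ge\frac{\alpha\beta^2}2-5.$$
Thus $e^{w^2/(2\rho^2)}\ge p_0^{-\alpha}/(C\sqrt{\ell_0})$, and the hypothesis also makes this quantity at least $2\beta$.

Using $w\eta\le a/\beta$, the bound $\mathsf P(|\mathbf Z'|^2\ge D)\ge1/4$, and (4), we find
$$\frac{p_0}C\le\frac14\overline\Phi(\beta+4/\beta)\le p[f_0]\le\overline\Phi(\beta+3/\beta)+p_0^2\le\frac{p_0}{10}.$$
The variable $aZ_0+\rho\,\mathbf e^\top\mathbf Z'$ is standard normal, so $p[f_{\mathbf e}]\in[p_0,1.1p_0]$.

It remains to check (6). If $f_{\mathbf e}(\mathbf Z)>\kappa\beta$, then $Z_0>3/\beta$, or $N(\mathbf Z')>1+\eta$, or $\rho\,\mathbf e^\top\mathbf Z'>w$. For large $\beta$, the total probability of these events is at most
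$$\Big(\frac12-\frac1\beta\Big)+p_0^2+\frac1{2\beta}\le\frac12.$$
By homogeneity, (6) holds for $f_{\mathbf e}$, and hence for $f_0\le f_{\mathbf e}$. Inequality (13) proves (b). □

*Proof of Theorem 4.* We reduce satisfiability to norm maximization, as in Bodlaender et al. (1990), and amplify the gap with a product code.

Take a 3SAT formula with $k^2$ variables, arranged in a square, with true represented by $1$. The greedy Gilbert–Varshamov construction gives a code $\mathcal C:\{\pm1\}^k\to\{\pm1\}^{8k}$ of relative distance at least $1/4$ in time $2^{O(k)}$. Let $\mathcal H$ be the convex hull of the pairs $(\boldsymbol\xi,\mathcal C(\boldsymbol\xi))$. Every $(\mathbf x,\mathbf y)\in\mathcal H$ satisfies
$$\frac1{8k}\sum_j(1-y_j^2)\ge\frac14\max_i(1-x_i^2).\tag{14}$$
Indeed, represent $(\mathbf x,\mathbf y)$ as an expectation, and take independent copies $\boldsymbol\xi,\boldsymbol\xi'$ of the message. Then $1-x_i^2\le2\mathsf P(\boldsymbol\xi\ne\boldsymbol\xi')$, while the left hand side is twice the expected relative distance of their codewords.

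Consider matrices $\mathbf M$, $\mathbf M'$, $\mathbf Y$ of sizes $k\times k$, $k\times8k$, $8k\times8k$. Require corresponding rows of $(\mathbf M,\mathbf M')$ and corresponding columns of $(\mathbf M',\mathbf Y)$ to lie in $\mathcal H$. For each clause, require its three literals, evaluated at $\mathbf M$, to sum to at least $-1$. The resulting set $\mathcal P$ of matrices $\mathbf Y$ is a nonempty polytope in $[-1,1]^D$, where $D=64k^2$. It has a linear description of size $2^{O(k)}$.

If the formula is satisfiable, $\mathcal P$ contains a sign matrix. Otherwise, the signs of any feasible $\mathbf M$ violate a clause, so some entry has absolute value at most $1/3$. Applying (14) twice then gives $|\mathbf Y|^2\le(1-1/18)D$ throughout $\mathcal P$.

For an integer $a\ge1$, put $\varsigma^2=a^2+1$ and
$$f(\mathbf z)=az_0+\max_{\mathbf Y\in\mathcal P}\langle\mathbf Y,\mathbf z'\rangle/\sqrt D.$$
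This is the value function of a rational program (1) of size $2^{O(k)}$, and $\mathsf Ef(\mathbf Z)\le\sqrt D$. For $x>0$, the probability $\mathsf P(f(\mathbf Z)>x)$ is always at least $\overline\Phi(x/a)$. It is at least $\overline\Phi(x/\varsigma)$ in the satisfiable case. In the unsatisfiable case, concentration bounds it by
$$\exp\Big(-\frac{(x-\sqrt D)_+^2}{2(\varsigma^2-1/18)}\Big).$$

(a) Let $\omega_0$ be the assumed limit. Take $a=1$ and $v=JD$ for a large fixed integer $J$. At $t=y\sqrt D/v$, we have $-\log H(t)=(\omega_0J^2/y^2+o(1))D$ as $k\to\infty$. In the satisfiable case, $p\ge H(t)\overline\Phi(y\sqrt{D/2})$, and optimizing $y$ gives $\log(1/p)\le(J\sqrt{\omega_0}+o(1))D$. In the unsatisfiable case, splitting the integral over $H$ along a finite grid of values of $y$, and then refining the grid, gives
$$\liminf_{k\to\infty}\frac{\log(1/p)}D\ge\min_{y>0}\Big\{\frac{\omega_0J^2}{y^2}+\frac{(y-1)_+^2}{4-1/9}\Big\}.$$
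This minimum is asymptotic to $J\sqrt{36\omega_0/35}$ as $J\to\infty$. For large $J$, a factor-two estimate therefore decides the formula. In both cases $\log(1/p)=O(k^2)$.

(b) Take $a=\lceil\kappa^{-1/2}\rceil$ and $v=72\varsigma^2\sqrt D$. Since $\kappa v\ge72\sqrt D$, concentration gives (6) for large $k$. With $x=1/(18\varsigma^2)$, we have $\sqrt D/v=x/4$ and $(1-x/4)^2/(1-x)\ge1+x/2$. Hence $p\le e^{-v^2/(2\varsigma^2)-72D}$ in the unsatisfiable case, whereas $p\ge\overline\Phi(v/\varsigma)$ in the satisfiable case. A factor-two estimate again decides the formula for large $k$. In both cases $\log(1/p)\le Ck^2/\kappa$.

In either part, an algorithm with the stated running time would decide 3SAT in time $2^{O(k)}e^{O(c)k^2}$, where the constant in $O(c)$ is absolute in (b). This contradicts the hypothesis when $c$ is small enough. □
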